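# Automatic Feature Design for Transfer Across Renamed Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on one person's email can serve another person if it uses *user-centric* features, such as "from a frequent contact," in place of names and words. Dredze, Blitzer, Crammer and Pereira designed such features by hand and asked how to learn them. We determine the cost of doing so in the following model. Messages have $k$ tokens, features may read $n$ unlabeled messages of their user, and two users' labeled distributions agree within a known factor $\lambda$ after an unknown renaming of the vocabulary.

With one source user and no target labels, a learner can come within $\varepsilon$ of the best worst-case error available to a designer who knows the source distribution exactly. For fixed $k\ge2$, $\lambda$, small $\varepsilon$ and a fixed set of shared tokens, $\Theta(n^{k+1})$ source messages are necessary and sufficient, however large the renamed vocabulary is. If $\lambda=1$ and the classifiers are linear, $O(n\log n)$ source messages suffice, given $O(n^{k+1})$ unlabeled messages from any one user. If $\lambda>1$, the exponent tends to $k+1$ as $\varepsilon\to0$ even with unlimited unlabeled target data. These results do not bound running time. For $\lambda=1$, with polynomially many messages from both users, the learning problem is computationally equivalent to graph isomorphism.

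## 1. Transfer Between Users

A nurse who moves to a new hospital knows none of the names on the ward. After a few days of watching who talks to whom, she knows who is in charge and whose requests cannot wait. Her experience applies because it concerns roles, and she can recognize the roles without being told.

Dredze et al. (2006) built an email reply predictor on this principle. They replaced features that name a sender with features that describe the sender's relation to the recipient, and the predictor transferred between two users with little loss. Their generalization bound takes the representation as fixed. They closed by asking for a method that learns such features from the raw content.

We answer this question for users who differ by a renaming of their vocabulary and a bounded reweighting of their mail. The learner receives no list of candidate features and no dictionary between the users, and the dictionary need not be identifiable. It must compete with every representation and classifier that a fully informed designer could compute from a message and an inbox of $n$ others. This class has VC dimension $2^{\Omega(n\log n)}$. We show that for messages of a fixed length $k\ge2$ its sample complexity is of order exactly $n^{k+1}$. We also identify a case in which nearly all of this data can be unlabeled and come from someone else, and a case in which it cannot come from the target.

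Ben-David and Schuller (2003) modeled related tasks by a group of transformations. Ben-David et al. (2006) extended the analysis of a fixed representation, and Blitzer et al. (2006) learned representations with the help of words common to both domains. Blanchard et al. (2011) learned classifiers that read an unlabeled sample from their own task, using many labeled source tasks.

Renaming has been studied more recently. Boix-Adserà et al. (2024) and Guan and Bradic (2026) prove generalization to fresh symbols when the label is determined by a template within a single example. Huang et al. (2023) construct a renaming-invariant language model from a known one, with a convergence rate that depends on the vocabulary size. Goldwasser et al. (2023) analyze unsupervised translation for randomized models of language, given a prior. Our benchmark, an invariant rule that knows the distribution, follows compound decision theory (Greenshtein & Ritov, 2009) and competitive classification (Acharya et al., 2012). Those works treat scalar or single-symbol observations.

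Section 2 describes the setting, and Section 3 states the results. Section 4 proves the main upper bound. Section 5 constructs features from unlabeled mail, and Section 6 proves the lower bounds. We end with open questions.

## 2. Problem Setup

Consider two users, Ada, who runs a bakery, and Boris, who runs a print shop. Each has suppliers, regular customers and a landlord. Suppose some substitution of names and words turns Ada's mail into mail that Boris could have received, although he may get some kinds of message twice as often and others half as often. Nobody knows the substitution. Ada has marked which of her messages need replies, and Boris has marked none.

A feature that looks for the name of Ada's landlord is useless to Boris. A feature that looks for the sender who writes most often makes sense for both. It reads the user's own inbox, and its value does not change when the inbox and the message are renamed together. We take this property as the definition of a user-centric feature. The task is to find, from Ada's data, the features and classifier with the best guarantee for Boris.

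## 3. Theoretical Analysis

Let $V$ be a countably infinite set of *private* tokens. Let $\Sigma$ be a set of $c\ge0$ *shared* tokens, such as padding or field markers. Messages are elements of $\mathcal X=(V\cup\Sigma)^k$. A *renaming* is a permutation of $V$, applied to every private token and leaving labels unchanged. A *task* is a distribution on $\mathcal X\times\{0,1\}$.

**Definition 1.** *For a known $\lambda\ge1$, let $\mathcal B(P)$ be the set of tasks $Q$ with $P/\lambda\le Q\le\lambda P$. The admissible targets for a source $P$ are the tasks $gQ$, where $Q\in\mathcal B(P)$ and $g$ is a renaming.*

For a deterministic reply rule this is the closeness of message distributions that Dredze et al. take from Freund et al. (1997). They require it after a known representation, and we require it after an unknown renaming.

A *rule* $h(x;U)\in[0,1]$ gives the probability of predicting 1 on message $x$ when the inbox is $U\in\mathcal X^n$. It stands for a feature map and a classifier together. Its error is
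$$\mathrm{err}_Q(h)=\mathbb E\,|h(x;U)-y|,$$
where $(x,y)\sim Q$ and $U$ holds $n$ further independent messages from $Q$, without labels.

**Definition 2.** *The pattern of a list or multiset of examples is its equivalence class under renaming. A rule is user-centric if it depends only on the pattern of $(x,U)$.*

There are finitely many patterns of each size. For a closed class $\mathcal H$ of user-centric rules, put
$$\mathrm{opt}(P,\mathcal H)=\min_{h\in\mathcal H}\ \sup_{Q\in\mathcal B(P)}\mathrm{err}_Q(h).$$
We write $\mathrm{opt}(P)$ when $\mathcal H$ contains all user-centric rules.

No rule of any kind has worst-case error below $\mathrm{opt}(P)$ over the admissible targets. This is the Hunt–Stein argument. Average a rule $h$ over all permutations of the first $L$ private tokens. On inputs using only these private tokens, the average is a function $h_L$ of the pattern. A subsequence of the $h_L$ converges to a user-centric rule $h_\infty$. For each $Q$, the average of $\mathrm{err}_{gQ}(h)$ over those permutations tends to $\mathrm{err}_Q(h_\infty)$ along the subsequence, which proves the claim.

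Our learner forms the empirical distribution $\hat P$ of $m$ labeled source examples and returns
$$\hat h\in\arg\min_{h\in\mathcal H}\ \sup_{Q\in\mathcal B(\hat P)}\mathrm{err}_Q(h).$$
In effect, it simulates new users by reweighting and resampling the source's mail. Throughout, let
$$N=n+1,\qquad \tau=(kN+c)^k .$$

**Theorem 1.** *For every closed class $\mathcal H$ of user-centric rules, every source $P$ and every admissible target $gQ$,*
$$\mathbb E\,\mathrm{err}_{gQ}(\hat h)\ \le\ \mathrm{opt}(P,\mathcal H)+C_\lambda\sqrt{\frac{n\tau}{m}}+C_\lambda\left(\frac{n^3}{m}\right)^{1/4},$$
*where $C_\lambda$ depends only on $\lambda$. If $\lambda=1$, the last term can be omitted.*

The first term is the guarantee of the best design in $\mathcal H$. It includes every unavoidable loss. For example, Ada may treat two customers differently although nothing in an unlabeled inbox tells them apart.

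The second term is the cost of searching over all user-centric features at once. The number of private tokens in use does not appear in it. Only $kN$, the number of tokens that fit in one input, does.

The third term arises because a reweighting of the sample can exploit accidents of that sample. Both of the last two terms vanish as $m$ grows, unlike the term $2(\lambda-1)$ in the bound of Dredze et al. If the target's reply probabilities change by a further $\eta$ on average, the error grows by at most $\eta$, because the inbox is unlabeled.

For fixed $k,c,\lambda$, excess error $\varepsilon$ therefore requires at most $O(n^{k+1}/\varepsilon^2+n^3/\varepsilon^4)$ source messages. When $\lambda=1$, the source need not supply most of them.

**Theorem 2.** *Let $\lambda=1$ and $0<\varepsilon\le1/2$. Let $\mathcal H$ be a class of $\{0,1\}$-valued user-centric rules such that, for each fixed $U$, the class $\{h(\cdot\,;U):h\in\mathcal H\}$ has VC dimension at most $d$, where $d\ge1$. There is a learner whose output $\hat h\in\mathcal H$ has expected error at most $\mathrm{opt}(P,\mathcal H)+\varepsilon$ on every admissible target, and which uses*

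- *$O(d/\varepsilon^2)$ labeled source messages,*
- *$O\big(kn\,\varepsilon^{-2}\log\frac{kn+c}{\varepsilon}\big)$ unlabeled source messages, and*
- *an independent corpus of $O(n\tau/\varepsilon^2)$ unlabeled messages from $g_0P$, for any one unknown renaming $g_0$.*

*The implied constants are absolute.*

The main example is the class of *linear* rules,
$$h(x;U)=\mathbf 1\Big[w_0(U)+\sum_{i=1}^k w(x_i;U)>0\Big],$$
where $w_0$ and $w$ are arbitrary functions with $w_0(gU)=w_0(U)$ and $w(gv;gU)=w(v;U)$. Such a rule may assign roles to tokens in any invariant way and then weigh the roles. All private tokens absent from $U$ get the same weight, so $d\le kn+c+2$. For fixed $k,c,\varepsilon$, the source supplies $O(n\log n)$ messages and labels $O(n)$ of them.

For the lower bounds, call a learner *$\varepsilon$-optimal* if its expected error is at most $\mathrm{opt}(P)+\varepsilon$ for every source and admissible target. The learner may now read more target data than the $n$ messages allowed to the designer.

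**Theorem 3.** *Fix $k\ge2$ and $\lambda\ge1$, and let $n$ be sufficiently large.*

*(a) Let $0<\varepsilon\le1/(256\lambda^3)$. An $\varepsilon$-optimal learner that reads $m$ labeled source messages and $m'\ge n$ unlabeled target messages has*
$$m\,m'=\Omega_{k,\lambda}\big(n^{k+2}/\varepsilon^2\big).$$
*For $\lambda=1$ this holds even if it competes only with linear rules.*

*(b) Let $\lambda>1$. For every $\delta>0$ there is an $\varepsilon>0$, independent of $n$, such that an $\varepsilon$-optimal learner needs $m=\Omega_{k,\lambda,\delta}(n^{k+1-\delta})$, even if it is given the target's message distribution exactly.*

With $m'=n$, part (a) matches Theorem 1 for fixed $c$ and $\varepsilon$. For $\lambda=1$ it also matches in $\varepsilon$, giving $\Theta(n^{k+1}/\varepsilon^2)$. For linear rules and fixed $\varepsilon$, it shows that the corpus in Theorem 2 is optimal up to a factor of $\log n$. Part (b) shows that a corpus from the target cannot give the saving of Theorem 2 against $\mathrm{opt}(P)$ once $\lambda>1$.

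The learners of Theorems 1 and 2 search very large classes. Our last result describes the computational obstacle.

**Theorem 4.** *Fix $k\ge2$ and $c$, and let $\lambda=1$. Allow $\mathrm{poly}(n,1/\varepsilon)$ labeled source messages and unlabeled target messages. There is a randomized $\varepsilon$-optimal learner that trains and predicts in polynomial time with an oracle for graph isomorphism, and hence in quasipolynomial time without one. Conversely, a polynomial-time learner would place graph isomorphism in BPP.*

## 4. Learning from Patterns

### 4.1. Related Work on Statistics of Many Examples

The closest general bound is the uniform convergence theorem of Livni and Mansour (2019); see also Coregliano and Malliaris (2024). For symmetric functions of $N$ examples, it uses $O(N^2\rho/\varepsilon^2)$ samples, where $\rho$ is the VC dimension with all but one example fixed. Here $\rho=O(\tau)$, so it yields $O(n^{k+2}/\varepsilon^2)$ when $\lambda=1$. Lemma 1 reaches the optimal exponent by a different argument, which measures how much a pattern reveals about the examples that produced it.

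Lemma 3 is a version, for two-sided reweighting, of the theorem of Blanc and Valiant (2025) that subsampling neutralizes an adaptive adversary. Their sample size is of order $N^4$, and for $k=2$ we need $N^3$. Like them, we condition on some of the examples to make others nearly independent (see Raghavendra & Tan, 2012).

We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for relative entropy, and $H^2(\mu,\nu)=\sum_z(\sqrt{\mu(z)}-\sqrt{\nu(z)})^2$. For distributions, $\mathrm{TV}\le H$, $H^2\le\min(2,\mathrm{KL})$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Also, $H^2$ is convex and is subadditive over products.

### 4.2. Estimating the Law of a Pattern

Let $\Pi(P)$ be the law of the pattern of a multiset of $N$ independent examples from $P$. The loss of a user-centric rule, averaged over orderings of the examples, is a function of this pattern. Therefore
$$|\mathrm{err}_P(h)-\mathrm{err}_Q(h)|\le \mathrm{TV}(\Pi(P),\Pi(Q))\quad\text{for every user-centric }h.\tag{1}$$

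**Lemma 1.** *Let $N\ge1$ and $c\ge0$ be arbitrary, and let $\tau=(kN+c)^k$. Draw $s_1,\dots,s_m$ independently from $P$, with $m\ge2N$. Given this sample, let $\hat\Pi_m$ be the law of the pattern of $N$ of its members chosen without replacement. Then*
$$\mathbb E\,\mathrm{KL}(\hat\Pi_m\,\|\,\Pi(P))\le 80N\tau/m .$$

*Proof.* Fix any list $s_1,\dots,s_M$ with $M\ge2N$. Let $A$ be a uniform $N$-subset of $[M]$, let $T=T(A)$ be the pattern of $\{s_j:j\in A\}$, and put $p_j(T)=\Pr[j\in A\mid T]$. We first show that
$$\sum_j\mathbb E\,p_j(T)^2\le 20N\tau/M.\tag{2}$$
Write $p_j=\alpha_j+\beta_j$. Here $\alpha_j(T)$ is the conditional probability that $j\in A$ and no other index in $A$ carries the example $s_j$.

*Repeated examples.* Suppose an example occurs $r$ times in the list and $R$ times in $A$. By symmetry among its copies, each has $\beta_j=\mathbb E[R\,\mathbf 1_{R\ge2}\mid T]/r$. By Jensen's inequality, these copies contribute to $\sum_j\mathbb E\beta_j^2$ at most
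$$\frac{\mathbb E[R^2\mathbf 1_{R\ge2}]}{r}\le\frac{2\,\mathbb E[R(R-1)]}{r}\le\frac{2N^2r}{M^2}.$$
Summing over examples gives $\sum_j\mathbb E\beta_j^2\le2N^2/M\le 2N\tau/M$.

*Unrepeated examples.* Let $B$ be a uniform $(N-1)$-subset of $[M]$. Since $\alpha_j$ is the conditional probability of an event contained in $\{j\in A\}$,
$$\sum_j\mathbb E\alpha_j^2\le\mathbb E\sum_{j\in A}\alpha_j(T(A))=\frac{N}{M-N+1}\,\mathbb E\sum_{j\notin B}\alpha_j\big(T(B\cup\{j\})\big).\tag{3}$$

Fix $B$, and let $W$ be the set of private tokens in its examples. Call two examples equivalent if a renaming that fixes $W$ pointwise maps one to the other. The pattern $T(B\cup\{j\})$ depends only on the class of $s_j$. There are two kinds of class.

- A class whose tokens all lie in $W\cup\Sigma$ consists of one example $z$. There are at most $2\tau$ such classes. Each contributes at most 1 to the inner sum in (3), because $\sum_{j:s_j=z}\alpha_j(t)$ is a sum of probabilities of disjoint events, for every pattern $t$.
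- Any other class has a representative over $W\cup\Sigma\cup\{f_1,\dots,f_k\}$ that contains $f_1$, where the $f_i$ are fixed private tokens outside $W$. There are at most $2k(kN+c)^{k-1}\le2\tau/N$ such classes. Each contributes at most $N$, because $\sum_j\alpha_j(t)\le N$ for every $t$.

The inner sum is thus at most $4\tau$, and (3) is at most $8N\tau/M$. Now (2) follows from $p_j^2\le2\alpha_j^2+2\beta_j^2$.

*From (2) to the lemma.* Let $\hat\Pi_M^{-j}$ be the subsampling law with $s_j$ deleted. Its density with respect to $\hat\Pi_M$ is $(1-p_j)/(1-N/M)$. Bounding $\mathrm{KL}$ by the $\chi^2$ divergence gives
$$\mathrm{KL}(\hat\Pi_M^{-j}\|\hat\Pi_M)\le\frac{\mathrm{Var}\,p_j(T)}{(1-N/M)^2}\le4\,\mathbb E\,p_j(T)^2 .$$
The average of the laws $\hat\Pi_M^{-j}$ is $\hat\Pi_M$. Hence, for a list drawn from $P$ and with $\Pi=\Pi(P)$,
$$\frac1M\sum_j\mathrm{KL}(\hat\Pi_M^{-j}\|\Pi)-\mathrm{KL}(\hat\Pi_M\|\Pi)=\frac1M\sum_j\mathrm{KL}(\hat\Pi_M^{-j}\|\hat\Pi_M)\le\frac{80N\tau}{M^2}.$$
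Put $a_M=\mathbb E\,\mathrm{KL}(\hat\Pi_M\|\Pi)$. Taking expectations gives $a_{M-1}-a_M\le80N\tau/M^2$. There are finitely many patterns, so $a_M\to0$ by the law of large numbers for U-statistics. Summing over $M>m$ finishes the proof. ∎

### 4.3. Reweighting the Sample

We use a simple normalization. If $u$ takes values in $[1/\lambda,\lambda]$ and has mean $\mu$, there is a function $u'$ with values in the same interval, mean 1, and
$$|u'-u|\le2\lambda|\mu-1|.\tag{4}$$
To obtain it when $\mu\ne1$, move every value the same fraction of the way to $\lambda$ if $\mu<1$, or to $1/\lambda$ if $\mu>1$. The fraction needed is at most $|\mu-1|/(1-1/\lambda)$, and the full distance is at most $\lambda-1/\lambda$.

The next lemma says that each real target has a simulated counterpart.

**Lemma 2.** *For each $Q\in\mathcal B(P)$ there is a sample-dependent $\hat Q\in\mathcal B(\hat P)$ with*
$$\mathbb E\,\mathrm{TV}(\Pi(\hat Q),\Pi(Q))=O_\lambda\big(\sqrt{N\tau/m}\big).$$

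*Proof.* We may assume $m\ge4\lambda N\tau$. Write $Q=wP$, $w_j=w(s_j)$ and $\bar w=\frac1m\sum_jw_j$, so that $\mathbb E|\bar w-1|\le\sqrt{\lambda/m}$. Normalize $w$ under $\hat P$ by (4) to get $\hat Q\in\mathcal B(\hat P)$. Let $\tilde Q=w\hat P/\bar w$. Then $\mathbb E\,\mathrm{TV}(\Pi(\hat Q),\Pi(\tilde Q))=O_\lambda(N/\sqrt m)$.

The $N$ indices drawn under $\tilde Q$ are distinct except with probability at most $\lambda^2N^2/m$. Given that they are distinct, the law of their pattern is the normalization of the measure
$$\nu=\binom mN^{-1}\sum_{|A|=N}\Big(\prod_{j\in A}w_j\Big)\delta_{T(A)} .$$
Normalizing $\nu$ at most doubles its $\ell_1$ distance from $\Pi(Q)$, so it suffices to bound that distance.

Keep each index $j$ independently with probability $w_j/\lambda$, and let $B$ be the kept set. Then $|B|\sim\mathrm{Bin}(m,1/\lambda)$, and given $B$ the kept examples are independent draws from $Q$. Let $\hat\Pi_B$ be their subsampling law, chosen arbitrarily if $|B|<N$. With $\rho=\lambda^N\binom{|B|}N/\binom mN$, we have $\nu=\mathbb E[\rho\,\hat\Pi_B\mid s_1,\dots,s_m]$. Therefore
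$$\mathbb E\|\nu-\Pi(Q)\|_1\le\mathbb E|\rho-1|+\mathbb E\|\hat\Pi_B-\Pi(Q)\|_1 .$$

For the first term, $\mathbb E\rho=1$. For independent uniform $N$-subsets $A,A'$,
$$\mathbb E\rho^2=\mathbb E\lambda^{|A\cap A'|}\le\big(1+(\lambda-1)N/m\big)^N\le e^{\lambda N^2/m}.$$
So the first term is $O_\lambda(N/\sqrt m)$.

For the second term, Chebyshev's inequality gives $|B|\ge m/(2\lambda)\ge2N$ except with probability at most $4\lambda/m$. Lemma 1 then bounds the term by $O_\lambda(\sqrt{N\tau/m})$. Since $N\le\tau$, this dominates all the other errors. ∎

In the other direction, simulated targets are not much harder than real ones for a fixed rule.

**Lemma 3.** *For every fixed function $f$ from lists of $N$ examples to $[0,1]$,*
$$\mathbb E\sup_{Q\in\mathcal B(\hat P)}\mathbb E_{Q^N}f\ \le\ \sup_{Q\in\mathcal B(P)}\mathbb E_{Q^N}f+O_\lambda\big((N^3/m)^{1/4}\big).$$

*Proof.* We may assume $m\ge N^3$. Let $\hat Q=\frac1m\sum_jw_j\delta_{s_j}$ attain the supremum on the left. The weights $w_j\in[1/\lambda,\lambda]$ may depend on the whole sample. Put $\kappa=\ln\lambda$, $R=\lceil\sqrt{m/N}\,\rceil$ and $L=2RN$.

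Given the sample, draw independent indices $J_0,J_1,\dots,J_L$ with probabilities $w_j/m$, and write $J=(J_1,\dots,J_L)$. For $1\le t\le L$, let $Z_t=s_{J_t}$ if $J_t$ occurs only once in $J$. Otherwise let $Z_t$ be a fresh draw from $P$. The sequence $Z$ is exchangeable, and a given term is replaced with probability at most $\lambda L/m$.

Compare this experiment with one in which the indices are uniform. In that experiment, given $J$, the $Z_t$ and the unselected $s_j$ are all independent draws from $P$. The actual law of the sample, $J$ and $Z$ has density at most $\lambda^L$ with respect to their law in that experiment. The chain rule therefore gives
$$\mathrm{KL}(\mathrm{Law}(Z)\|P^L)\le L\kappa,\qquad \mathbb E\sum_{j\notin J}\mathrm{KL}\big(\mathrm{Law}(s_j\mid J,Z)\,\|\,P\big)\le L\kappa.\tag{5}$$

*Step 1: a nearly independent block.* Let $Q_t=\mathrm{Law}(Z_{t+1}\mid Z_{\le t})$ and $d_t=\mathbb E\,\mathrm{KL}(Q_t\|P)$. Exchangeability gives $\mathbb E[Q_{t+i}\mid Z_{\le t}]=Q_t$, so
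$$d_{t+i}-d_t=\mathbb E\,\mathrm{KL}(Q_{t+i}\|Q_t)\ge0 .$$
By (5), $\sum_{t<L}d_t\le L\kappa$, and so $d_{RN}\le2\kappa$. Some $t\in\{0,N,\dots,(R-1)N\}$ thus has $d_{t+N}-d_t\le2\kappa/R$. Fix this $t$.

By the chain rule, the conditional law of $(Z_{t+1},\dots,Z_{t+N})$ given $Z_{\le t}$ has expected divergence at most $2N\kappa/R$ from $Q_t^N$. Allowing for replacements,
$$\mathbb E\,\mathbb E_{\hat Q^N}f\le\mathbb E\,\mathbb E_{Q_t^N}f+\sqrt{N\kappa/R}+\lambda NL/m.\tag{6}$$

*Step 2: $Q_t$ is close to $\mathcal B(P)$.* Let $P'=\mathbb E[\hat P\mid Z_{\le t}]$ and $Q'=\mathbb E[\hat Q\mid Z_{\le t}]$. Then $Q'\in\mathcal B(P')$, and $Q'$ is the law of $s_{J_0}$ given $Z_{\le t}$.

Exchanging $J_0$ and $J_{t+1}$ preserves the law of the experiment. Unless one of these two indices equals one of the others, the new value of $(Z_{\le t},Z_{t+1})$ is the old value of $(Z_{\le t},s_{J_0})$. Hence
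$$\mathbb E\,\mathrm{TV}(Q_t,Q')\le2\lambda L/m .$$

Next apply convexity of $H^2$, using the second bound in (5) for unselected indices and $H^2\le2$ for selected ones. This gives
$$\mathbb EH^2(P',P)\le(2+\kappa)L/m .$$

Write $Q'=uP'$ with $u$ taking values in $[1/\lambda,\lambda]$. The mean of $u$ under $P$ is within $\lambda H(P,P')$ of 1. Normalize $u$ under $P$ by (4) to get $Q''=u'P\in\mathcal B(P)$. Then
$$H(Q'',Q')\le H(u'P,uP)+H(uP,uP')\le(\lambda^{5/2}+\lambda^{1/2})H(P,P').$$

Passing to $N$-fold products, the expected total variation distance between $Q_t^N$ and $(Q'')^N$ is $O_\lambda(NL/m+\sqrt{NL/m})$. Both $N/R$ and $NL/m$ are $O(\sqrt{N^3/m})$, so the lemma follows from (6). ∎

*Proof of Theorem 1.* Let $h^*$ attain $\mathrm{opt}(P,\mathcal H)$, and take $\hat Q$ from Lemma 2. By invariance, (1) and the definition of $\hat h$,
$$\mathrm{err}_{gQ}(\hat h)=\mathrm{err}_Q(\hat h)\le\sup_{Q'\in\mathcal B(\hat P)}\mathrm{err}_{Q'}(h^*)+\mathrm{TV}(\Pi(\hat Q),\Pi(Q)).$$
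Take expectations, and apply Lemma 2 and then Lemma 3 with $f$ the loss of $h^*$. If $\lambda=1$, then $Q=P$ and $\hat Q=\hat P$, and a second use of (1) replaces Lemma 3. ∎

## 5. Feature Design from Unlabeled Mail

In both constructions we obtain excess error $O(\varepsilon)$ with an absolute constant, and then rescale $\varepsilon$.

### 5.1. A Representation That Needs Few Labels

We use two standard results (Devroye & Lugosi, 2001). First, for a class of VC dimension $d$, the expected largest difference between empirical and true error on $m$ examples is $O(\sqrt{d/m})$. Second, given a finite family $\mathcal F$ of distributions and $t$ independent draws from any $\pi$, the minimum distance estimate of Yatracos (1985) selects $\hat F\in\mathcal F$ with
$$\mathbb E\,\mathrm{TV}(\hat F,\pi)\le3\min_{F\in\mathcal F}\mathrm{TV}(F,\pi)+O\big(\sqrt{\log(2|\mathcal F|)/t}\big).\tag{7}$$

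*Proof of Theorem 2.* Define the *profile* $\pi_x$ of a source message $x$ as the law of the pattern of $(x,U)$ for a random source inbox $U$. The profile determines the average prediction of every user-centric rule on $x$. We will represent $x$ by an estimate of its profile.

For any message $x'$, let $\hat\pi_{x'}$ be the law of the pattern of $(x',U')$, where $U'$ is a list of $n$ corpus messages drawn without replacement. Fix $x$. Apply Lemma 1 to subsamples of size $n$, with constant labels and with the tokens of $g_0x$ treated as shared. Putting the subsample in random order cannot increase the divergence. For a corpus of size $M=O(n\tau/\varepsilon^2)$ we get
$$\mathbb E\,\mathrm{TV}(\hat\pi_{g_0x},\pi_x)\le\sqrt{40n\tau/M}\le\varepsilon .$$

Call a private token *frequent* if it occurs in more than an $\varepsilon/(kn)$ fraction of the corpus messages. There are at most $k^2n/\varepsilon$ frequent tokens. Fix $k$ private tokens absent from the corpus. Substituting these injectively for the infrequent private tokens of $x'$ changes $\hat\pi_{x'}$ by at most $\varepsilon$, because $U'$ contains one of the replaced tokens with probability at most $\varepsilon$.

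Let $\mathcal F$ consist of the laws $\hat\pi_{x'}$ for messages $x'$ over the shared tokens, the frequent tokens and these $k$ tokens. Then $|\mathcal F|\le(k^2n/\varepsilon+k+c)^k$, and for every $x$,
$$\mathbb E\min_{F\in\mathcal F}\mathrm{TV}(F,\pi_x)\le2\varepsilon .$$

Split the unlabeled source messages into inboxes $U_1,\dots,U_t$, with $t=O(\varepsilon^{-2}k\log\frac{kn+c}{\varepsilon})$. For fixed $x$, the patterns of the $(x,U_i)$ are independent draws from $\pi_x$. Let $\mathcal R(x)\in\mathcal F$ be the minimum distance estimate computed from them. By (7), $\mathbb E\,\mathrm{TV}(\mathcal R(x),\pi_x)=O(\varepsilon)$. The representation $\mathcal R$ uses no labels and does not depend on $\mathcal H$.

Given labeled examples $(x_j,y_j)$ for $j\le m$, return a minimizer over $\mathcal H$ of
$$\hat L(h)=\frac1m\sum_j\Pr_{T\sim\mathcal R(x_j)}[h(T)\ne y_j].$$
Replacing each $\mathcal R(x_j)$ by $\pi_{x_j}$ gives
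$$L(h)=\mathbb E_U\,\frac1m\sum_j\mathbf 1[h(x_j;U)\ne y_j],$$
and $\mathbb E\sup_h|\hat L(h)-L(h)|=O(\varepsilon)$.

Finally, move the supremum over $h$ inside $\mathbb E_U$ and apply the VC bound for each fixed $U$. This gives $\mathbb E\sup_h|L(h)-\mathrm{err}_P(h)|=O(\sqrt{d/m})$. So $m=O(d/\varepsilon^2)$ yields excess error $O(\varepsilon)$ on $P$, and by invariance on every $gP$. ∎

### 5.2. Computing the Features

With more target mail, the feature of a message can be its orbit under the symmetries of a rounded table of message frequencies. We round with shared randomness, as in reproducible learning (Impagliazzo et al., 2022).

*Proof of Theorem 4.* Let $p_v$ be the probability that a source message contains the private token $v$, so that $\sum_vp_v\le k$. Put $\theta_0=\varepsilon/(kN^2)$, draw $\theta$ uniformly from $[\theta_0,2\theta_0]$, and let $W=\{v:p_v>\theta\}$. *Mask* a message by replacing its private tokens outside $W$ with placeholders $*_1,*_2,\dots$, in order of first occurrence.

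Among $N$ messages, two share a masked token with probability at most $\binom N2\cdot2k\theta_0\le\varepsilon$. Otherwise the masked messages determine the original pattern. So some rule $h$ on masked messages, invariant under permutations of $W$, has error at most $\mathrm{opt}(P)+\varepsilon$.

There are at most $K_0=(k/\theta_0+k+c)^k$ masked messages. Let $D$ be their distribution. Draw $u$ uniformly from $[0,1]$, and color each masked message $x$ with $\lfloor NK_0D(x)/\varepsilon+u\rfloor$.

A permutation $\sigma$ of $W$ that preserves the colors has $\mathrm{TV}(\sigma D,D)\le\varepsilon/N$. Hence $\mathbb E_Uh(x;U)$ and $\mathbb E_Uh(\sigma x;U)$ differ by at most $\varepsilon$. Some function of the orbit of $x$ under these permutations therefore has error at most $\mathrm{opt}(P)+2\varepsilon$. A majority vote within each orbit, on $O(K_0/\varepsilon^2)$ fresh labeled examples, loses at most another $\varepsilon$.

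Polynomially many messages estimate all the $p_v$ and $D(x)$ to any inverse polynomial accuracy, since the expected sum of squared errors from $m$ messages is at most $k/m$. Only polynomially many of these values can affect the thresholding or the rounding. With probability at least $1-\varepsilon$, the random $\theta$ and $u$ leave each of them an inverse polynomial margin. Using the same $\theta$ and $u$, both users thus recover the colored structure exactly, each in their own vocabulary, with probability $1-O(\varepsilon)$.

Deciding whether two messages lie in corresponding orbits is then an isomorphism test for two colored structures of arity $k$, each with a marked tuple. This reduces in polynomial time to graph isomorphism (Miller, 1979), which can be solved in quasipolynomial time (Babai, 2016).

For the converse, take vertex-disjoint connected graphs $G_0,G_1$ with $e\ge1$ edges each. Let $P$ be uniform on the $4e$ oriented edges, labeled by their graph and padded to length $k$ by repeating the second vertex. An inbox of size $n=\lceil4e\ln(40e)\rceil$ contains every edge with probability at least $0.9$.

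If the graphs are not isomorphic, then $\mathrm{opt}(P)\le0.1$, and a $0.1$-optimal learner has error at most $0.2$. If they are isomorphic, some renaming preserves the message distribution and reverses all labels. Every learner then has error $1/2$ on a target obtained by permuting the vertices uniformly at random. Repeated simulation distinguishes the two cases. ∎

## 6. Limits of Feature Design

Our hard tasks have two communities that look alike, only one of which gets replies. A few rare messages reveal which is which, but only to someone who knows a table of about $n^k$ frequencies. The random signs in part (a) follow Paninski (2008), and the product $mm'$ also appears in likelihood-free testing (Gerber & Polyanskiy, 2024). Part (b) uses moment matching, as in Valiant (2011).

### 6.1. Two Communities

Put
$$r=\left\lfloor\sqrt{\frac{n-1}{10\lambda\ln(32k)}}\right\rfloor,\qquad \gamma=\frac1{32\lambda^3n}.$$
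Each *side* $s\in\{0,1\}$ has private tokens $a^s_0,\dots,a^s_{2r}$, called anchors, and $v^s_{ij}$ for $i,j\in[r]$, called contacts. Every message lies within one side and is labeled with that side. Pairs are padded to length $k$ by repeating the second token. There are three kinds of message.

- *Path messages* are $(a_0^s,a_0^s)$ and $(a^s_{i-1},a^s_i)$ for $1\le i\le2r$.
- *Links* are $(v^s_{ij},a^s_i)$ and $(v^s_{ij},a^s_{r+j})$.
- *Signals* are $e^s=(v^s_{e_1},\dots,v^s_{e_k})$, for $e$ in $I=\{e\in([r]^2)^k:e_1\ne e_2\}$.

Let $K=|I|$, so that $K=\Theta_{k,\lambda}(n^k)$. Given nonnegative weights $p=(p_e^s)$, let $P[p]$ give the signal $e^s$ probability $\gamma p_e^s/K$. Half of the remaining probability is spread evenly over the path messages, and half over the links.

Our source weights will be at most $2\lambda^2$. Signals then have total probability at most $1/(8n)$ under every task in $\mathcal B(P[p])$.

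If $q$ is within a factor $\lambda$ of $p$ in every entry, then $P[q]\in\mathcal B(P[p])$. Indeed, the two total signal probabilities differ by at most $(\lambda-1)/8$, while both remainders are at least $7/8$.

**Lemma 4.** *Let all weights be at most $2\lambda^2$. Suppose that $p_e^1/\lambda-\lambda p_e^0\ge\Delta\ge0$ for all $e$ in a set $I^+\subseteq I$. For $n$ sufficiently large in terms of $k$ and $\lambda$,*
$$\mathrm{opt}(P[p])\le\frac12-\frac{\Delta\,|I^+|}{128\lambda^3K}.$$
*An average of two linear user-centric rules satisfies this bound.*

*Proof.* Call an inbox *decisive* if it contains

- every path message,
- exactly one signal $e^s$, and this has $e\in I^+$, and
- all links of the contacts in $e^0$ and $e^1$.

This can be recognized from the pattern. The two constant messages identify the anchors $a_0^s$. The only nonconstant message beginning with $a^s_{i-1}$ identifies $a^s_i$. So the pattern shows whether both paths are complete, and if they are, it identifies every anchor up to an exchange of the sides. Signals are then the messages without anchors, and a contact is identified when both of its links are present.

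On a decisive inbox, give weight $+1$ to the anchors on the signal's side and $-1$ to the other anchors. Extend this by renaming, and set all other weights to zero. Average the two linear rules with $w_0=\pm1/2$. The result predicts that the signal's side gets the replies. It flips a coin if the inbox is not decisive or the test message is a signal.

Fix $Q\in\mathcal B(P[p])$. Let $G_e$ be the event that $n-1$ messages include no signal, all path messages, and the at most $4k$ links required by $e$. Each link has probability at least $1/(10\lambda r^2)$, and each path message at least $1/(14\lambda r)$. Hence, for large $n$,
$$\Pr[G_e]\ge1-\frac18-4k\exp\Big(-\frac{n-1}{10\lambda r^2}\Big)-(4r+2)\exp\Big(-\frac{n-1}{14\lambda r}\Big)\ge\frac58 .$$
The probability of a decisive inbox pointing to side 1, minus that of one pointing to side 0, is
$$n\sum_{e\in I^+}\big(Q(e^1)-Q(e^0)\big)\Pr[G_e]\ge\frac58\,n\gamma\Delta\,\frac{|I^+|}K .$$
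The test message is not a signal with probability at least $7/8$. The error is therefore below $1/2$ by at least $7/16$ times this quantity, which gives the bound. ∎

### 6.2. Proof of Theorem 3

In both parts we draw weights $p,q$ at random, together with an independent uniform sign $\xi$. The source is $P[p]$. The target is $P[q]$ if $\xi=1$. If $\xi=-1$, it is the image of $P[q]$ under the renaming that exchanges the sides. This reverses the label attached to each message, so predicting the test label is the same as guessing $\xi$.

*Part (a).* Let $\bar e$ be $e$ with its first two coordinates exchanged. Choose uniform signs $\theta_e=-\theta_{\bar e}$, independently for the $K/2$ pairs $\{e,\bar e\}$. With $\beta=256\lambda^3\varepsilon\le1$, put
$$q_e^1=1+\beta\theta_e,\qquad q_e^0=1-\beta\theta_e,\qquad p_e^1=\lambda q_e^1,\qquad p_e^0=q_e^0/\lambda .$$
Lemma 4, with $I^+=\{e:\theta_e=1\}$ and $\Delta=2\beta$, gives $\mathrm{opt}(P[p])\le1/2-2\varepsilon$. If $\lambda=1$, one of the two linear rules in the lemma does as well by itself.

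An $\varepsilon$-optimal learner therefore guesses $\xi$ with error at most $1/2-\varepsilon$. So the laws of its observations under $\xi=\pm1$, including the test message, are at total variation distance at least $2\varepsilon$.

We now bound this distance from above. Condition on every observed message that is not a signal, and on the pair $\{e,\bar e\}$ to which each observed signal belongs. This information is independent of $\theta$ and $\xi$. For each $\xi$, what remains is independent across pairs.

Fix a pair with $u$ source observations and $u'$ target observations. Each source observation has a law of the form $\mu\cdot(1+\beta\theta_e\chi)$, where $\mu$ is a fixed distribution and $\chi$ is a fixed function with values $\pm1$. Each target observation has a law of the same form with $\xi\theta_e$ in place of $\theta_e$.

Write the joint law of the $u$ source observations as $F_{\theta_e}=F\cdot(1+\theta_eb)$, where $F=(F_++F_-)/2$. Define $F'$ and $b'$ in the same way for the target. Since $(\sqrt{1+z}-\sqrt{1-z})^2\le2z^2$ for $|z|\le1$,
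$$\mathbb E_Fb^2=\sum\frac{(F_+-F_-)^2}{2(F_++F_-)}\le H^2(F_+,F_-)\le2\beta^2u,$$
and likewise $\mathbb E_{F'}b'^2\le2\beta^2u'$.

Averaged over $\theta_e$, the observations in this pair have law $(F\otimes F')\cdot(1+\xi bb')$. The value of $H^2$ between the two cases is thus at most $2\,\mathbb E_Fb^2\,\mathbb E_{F'}b'^2\le8\beta^4uu'$.

The counts $u,u'$ are independent, with $\mathbb Eu\le4\lambda\gamma m/K$ and $\mathbb Eu'=4\gamma(m'+1)/K$. Summing over pairs and averaging over the conditioning gives
$$4\varepsilon^2\le\mathrm{TV}^2\le\frac{64\lambda\beta^4\gamma^2\,m(m'+1)}{K}.$$
Hence $mm'=\Omega_\lambda(Kn^2/\varepsilon^2)$, as claimed.

*Part (b).* Choose an odd $\ell\ge\max(3,k/\delta)$. Put $\eta=(\lambda^2-1)/(\ell-1)$ and $t_i=1+i\eta$. Draw $i_e\sim\mathrm{Bin}(\ell,1/2)$ independently for $e\in I$, and set
$$p_e^1=t_{i_e},\qquad p_e^0=t_{\ell-i_e}.$$
These weights are at most $2\lambda^2$.

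Obtain $q$ from $p$ by replacing $t_i$ with $\lambda$ when $i$ is even and with $\lambda(1+\eta)$ when $i$ is odd. For even $i$ we have $t_i\in[1,\lambda^2]$, and for odd $i$ we have $t_i\in[1+\eta,\lambda^2+\eta]$. So $q$ is within a factor $\lambda$ of $p$.

Apply Lemma 4 with $I^+=\{e:i_e=\ell\}$ and $\Delta=\eta/\lambda$. It gives
$$\mathbb E\,\mathrm{opt}(P[p])\le\frac12-2\varepsilon,\qquad\text{where }\ \varepsilon=\frac{\eta}{256\,\lambda^4\,2^{\ell}} .$$

Since $p_e^0+p_e^1$ is constant, the index $e$ of each source signal is independent of the $i_e$, as are the other source messages. Condition on all of these. If $u$ source signals have index $e$, the probability of any sequence of their sides is a polynomial of degree at most $u$ in $i_e$. For every polynomial $f$ of degree less than $\ell$,
$$\sum_i(-1)^i\binom{\ell}{i}f(i)=0 .$$
So if every index occurs fewer than $\ell$ times, the source sample is independent of the parities of the $i_e$.

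The target's message distribution is a function of the vector of these parities, complemented when $\xi=-1$. That vector is uniform in either case. On this event, therefore, the source sample, the target's message distribution and the test message are jointly independent of $\xi$, and the learner's error is $1/2$.

An $\varepsilon$-optimal learner has average error at most $1/2-\varepsilon$. Some index must therefore occur at least $\ell$ times with probability at least $2\varepsilon$. Each index has probability at most $1/(nK)$ per message, so
$$2\varepsilon\le K\Big(\frac{m}{nK}\Big)^{\ell}.$$
Thus $m\ge(2\varepsilon)^{1/\ell}\,nK^{1-1/\ell}=\Omega_{k,\lambda,\delta}(n^{k+1-\delta})$. ∎

### 6.3. Discussion

The hard tasks use $O(n)$ tokens, and their reply rule is deterministic and depends on one bit. The entire cost lies in finding the feature that reveals this bit.

The construction also explains the exponent. An inbox can identify about $n$ tokens, and these form about $n^k$ messages. A useful feature may rest on a set of such messages that appears only once per inbox, so learning the set takes about $n^k$ inboxes. Theorem 1 shows that, for $k\ge2$ and fixed $\varepsilon$, no vocabulary or distribution is harder by more than a constant factor.

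## 7. Conclusions and Future Work

For users related by a renaming and a bounded reweighting, optimal user-centric features can be learned from one source user without target labels. For messages of fixed length $k\ge2$, the cost is of order $n^{k+1}$ messages, whatever the size of the renamed vocabulary. Under exact renaming and for linear rules, nearly all of this cost can be paid with another user's unlabeled mail.

Several questions remain. We have no matching lower bound for $k=1$, and we do not know whether the term $n^3/\varepsilon^4$ is needed when $\lambda>1$. The instances in Theorem 3(b) lie at the boundary of the allowed reweightings, so a small source inbox might suffice against a designer who must tolerate a larger $\lambda$. Finally, a renaming is one-to-one, whereas real users may have different numbers of people in each role. Extending the theory to maps that merge tokens would cover such users.
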